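\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\L{\mathbb{L}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\A{\mathrm{A}}
\def\D{\mathrm{D}}
\def\Q{\mathrm{Q}}
\def\d{\,\mathrm{d}}
\def\G{\mathcal{G}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\fq{\mathfrak{q}}
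\def\fh{\mathfrak{h}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Existence and non-existence of viscosity solutions]{Existence and non-existence of viscosity solutions of Hamilton-Jacobi-Bellman equations for convective Brinkman-Forchheimer flows: the H\"older exponent $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman-Forchheimer equations, viscosity solutions, Hamilton-Jacobi-Bellman equations, Isaacs equations, non-existence}
\subjclass[2020]{Primary 35D40, 49L25; Secondary 35R15, 93E20, 76D55}

\begin{abstract}
This work concerns the equation
\begin{align*}
u_t+\tfrac12\Tr(\Q\D^2u)-(\mu\A y+\cB(y)+\alpha y+\beta\cC(y),\D u)+F(t,y,\D u)=0
\end{align*}
attached to the stochastic convective Brinkman-Forchheimer equations on $\T^d$, $d\in\{2,3\}$, with absorption exponent $r>3$ (or $r=3$ and $4\beta\mu>1$) and noise of finite trace in $\H^1$. Gautam and Mohan proved a comparison principle for a general class of Hamiltonians, and existence for Bellman Hamiltonians whose forcing is bounded in $\H^1$. We show how far existence extends, for their notion of viscosity solution and among functions of polynomial growth. If $F$ satisfies Lipschitz structure conditions and the costs are H\"older continuous with exponent $\theta>\frac23$, then a solution exists. Here $F$ may be non-convex and the forcing need only be bounded in $\L^2$. The exponent cannot be lowered: for $\theta=\frac23$ and $\Q=0$, we construct a Bellman equation and an Isaacs equation with no solution. Moreover, if $d=2$ or $r\leq5$, then for every admissible $\Q$ there is a linear equation with no solution whose Hamiltonian belongs to the class of the comparison principle. Its source term is only required to be uniformly continuous on bounded sets. In this last example, a uniform limit of viscosity solutions fails to solve the limit equation.
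\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
This article asks which of the Hamilton-Jacobi-Bellman (HJB) equations covered by the comparison principle of Gautam and Mohan \cite{GM1} actually have a viscosity solution.

\subsection{The model}
Let $\T^d=(\R/\mathfrak{l}\mathbb{Z})^d$, where $\mathfrak{l}>0$ and $d\in\{2,3\}$. The stochastic convective Brinkman-Forchheimer (SCBF) equations for a velocity $X$ and a pressure $\mathfrak{p}$ are
\begin{equation*}
\mathrm{d}X+\big[-\mu\Delta X+(X\cdot\nabla)X+\alpha X+\beta|X|^{r-1}X+\nabla\mathfrak{p}\big]\d t=f\d t+\mathrm{d}\mathbf{W},\qquad\nabla\cdot X=0.
\end{equation*}
Here $f$ is a controlled force and $\mathbf{W}$ is a Wiener process with covariance $\Q$. Throughout the paper $\mu,\alpha,\beta>0$, and
\begin{equation}\label{range}
r>3,\qquad\text{or}\qquad r=3\ \text{ and }\ 4\beta\mu>1.
\end{equation}
We write $\H$, $\V$ and $\V_2$ for the divergence free fields in $\L^2$, $\H^1$ and $\H^2$. After projection onto $\H$, the bracket above becomes
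$$\G(y):=\mu\A y+\cB(y)+\alpha y+\beta\cC(y).$$
As in \cite{GM1}, the covariance has finite trace in $\V$ (Hypothesis \ref{hypQ}), and it may be degenerate or zero.

\subsection{The HJB equation}
We study the terminal value problem
\begin{equation}\label{HJB}
\left\{
\begin{aligned}
&u_t+\tfrac12\Tr(\Q\D^2u)-(\G(y),\D u)+F(t,y,\D u)=0\quad\text{in }(0,T)\times\V,\\
&u(T,y)=g(y).
\end{aligned}
\right.
\end{equation}
A control problem with force $f(t,a)$ and running cost $\ell$ gives the Bellman Hamiltonian
\begin{equation}\label{bellman}
F(t,y,p)=\inf_a\{(f(t,a),p)+\ell(t,y,a)\},
\end{equation}
and a differential game gives an Isaacs Hamiltonian, which need not be convex or concave in $p$.

\emph{In this paper, ``viscosity solution'' always has the meaning given to it in \cite{GM1}}, which is recalled in Definition \ref{defvisc}. The test functions contain a power of $1+\|y\|_\V^2$, the contact points must lie in $\V_2$, and the equation is evaluated at those points.

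\subsection{Literature survey}
Viscosity solutions of equations with an unbounded drift in a Hilbert space go back to Crandall and Lions \cite{CL}. In the theory of $B$-continuous solutions, existence for general Hamiltonians can be obtained by finite-dimensional approximation \cite{Sw} or by Perron's method \cite{KS}, and locally uniform limits of solutions are solutions (see \cite[Chapter 3]{FGS}). Ishii \cite{Is2,Is3} introduced notions of solution with singular test functions; see also Shimano \cite{Sh} and, for Kolmogorov equations of fluid models, Hutzenthaler and Link \cite{HL}. These notions differ from Definition \ref{defvisc}, and our examples make no claim about them.

The HJB equations of the 2D Navier-Stokes system were solved by Gozzi, Sritharan and \'Swi\k{e}ch \cite{GSS1,GSS2}, and Definition \ref{defvisc} originates in \cite{GSS2} (see also \cite[Section 3.13]{FGS}). Gautam and Mohan carried this theory over to the SCBF equations in \cite{GM1}. They treated the deterministic equations in \cite{GM2}, and proved a verification theorem in \cite{GM3}.

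\subsection{Comparison with the works \cite{GSS2,GM1} and our contribution}
The two main theorems of \cite{GM1} have different scopes. The comparison principle \cite[Theorem 5.11]{GM1} covers all data satisfying Hypothesis \ref{hypF} below, for $r>3$ and for $r=3$ with $2\beta\mu\geq1$. This hypothesis allows non-convex Hamiltonians, and forces that depend on the state and are bounded only in $\H$. The existence theorem \cite[Theorem 6.1]{GM1} requires the form \eqref{bellman}, a force bounded in $\V$, and $r<5$ if $d=3$. The restrictions on the Hamiltonian also appear in \cite{GSS2,GM2}.

We show that this gap can be narrowed but not closed. Table \ref{table} lists the results. All of them assume \eqref{range} and concern solutions of polynomial growth.

\begin{table}[ht]
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Data} & \textbf{Noise} & \textbf{Restriction} & \textbf{Solution} & \textbf{Theorem}\\
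\hline
all with H\"older exponent $\theta>\frac23$ & any $\Q$ & none & exists & \ref{thmA}\\
\hline
examples with $\theta=\frac23$ & $\Q=0$ & none & none & \ref{thmB}\\
\hline
a linear example, general modulus & any $\Q$ & $d=2$ or $r\leq5$ & none & \ref{thmC}\\
\hline
\end{tabular}
\vskip 0.1cm
\caption{Solvability of \eqref{HJB}. The first two rows refer to Hypothesis \ref{hypH} and the third to Hypothesis \ref{hypF}.}
\label{table}
\end{table}

The first two rows say that every equation satisfying Hypotheses \ref{hypQ} and \ref{hypH} is solvable \emph{if and only if $\theta>\frac23$}. The third row says that, in the stated range of $r$, no admissible noise gives existence in the whole class of the comparison principle. It also shows that the notion of solution is not stable under uniform limits (Corollary \ref{corC}). We are not aware of earlier examples of non-existence or instability for this notion.

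Theorem \ref{thmA} covers, for instance, the HJB equation of enstrophy minimization with an arbitrary bounded control operator on $\H$ (Remark \ref{remA}). It does not contain \cite[Theorem 6.1]{GM1}, which allows general moduli of continuity and identifies the solution with a value function.

\subsection{Difficulties, strategies and approaches}
The exponent has the following heuristic explanation. During a time $h$, a force bounded in $\H$ can excite a Stokes mode with eigenvalue $1/h$ up to amplitude $h$. Thus $\|y\|_\V^2$ can grow at a positive rate from $y=0$. Definition \ref{defvisc} does not see this, because the gradient of $\|y\|_\V^2$ vanishes at $0$.

The excited mode has $\V$-norm $h^{1/2}$ and lifetime $h$. A force that is Lipschitz from $\V$ to $\H$ can therefore turn it into a lasting displacement of size $h^{3/2}$. This changes a $\theta$-H\"older cost by $h^{3\theta/2}$, which is negligible compared with $h$ exactly when $\theta>\frac23$.

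For existence we use Galerkin approximation, as in \cite{Sw}. The approximate contact points are bounded in $\V_2$, but weak convergence in $\V_2$ is not enough to pass to the limit in $F$. We obtain strong convergence from a dimension free bound on the effect of high frequencies (Proposition \ref{key}). Weak-norm estimates for CBF flows were also used in \cite{GM3}, for a different purpose.

For non-existence we use a shear flow that leaves $0$ through infinitely many dyadic frequencies. Lacunary forces of this kind are familiar from the failure of maximal regularity in the supremum norm (cf. \cite{Ba}). Explicit barriers then force any solution to touch a test function at a point where the subsolution inequality is false.

\subsection{Further questions in this direction}
The example with $\theta=\frac23$ has $\Q=0$. We do not determine the best exponent for a fixed $\Q\neq0$, or within the smaller class \eqref{bellman}, where the force does not depend on the state.

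\subsection{Organization of the paper}
Section \ref{sec2} fixes the spaces and operators, and Section \ref{sec3} contains the hypotheses and the definition of solution. In Section \ref{sec4} we construct and estimate the Galerkin approximations. Existence is proved in Section \ref{sec5}, and the examples are given in Section \ref{sec6}. Appendix \ref{app} proves the standard estimates on $\G$.

\section{Functional framework}\label{sec2}

\subsection{Function spaces and the linear operator}
The inner product and norm of $\H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Fields are not required to have mean zero. Let $\mathcal{P}$ be the Leray projection, and let $\A=-\Delta$ with domain $\V_2$. We put
\begin{equation*}
\Lambda:=\mathrm{I}+\A,\qquad\|y\|_\V:=\|\Lambda^{1/2}y\|,\qquad\|y\|_{\V^*}:=\|\Lambda^{-1/2}y\|,\qquad\rho(y):=1+\|y\|_\V^2.
\end{equation*}
For $j\geq0$, let $\Delta_j$ be the spectral projection of $\Lambda$ for the interval $[4^j,4^{j+1})$. Set $P_N:=\sum_{j\leq N}\Delta_j$ and $\H_N:=P_N\H$. The embedding $\V\hookrightarrow\H$ is compact. A function has \emph{polynomial growth} if its absolute value is at most $C\rho(y)^n$ for some $C$ and $n$.

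\subsection{Bilinear and nonlinear operators}
For $y\in\V_2$, we define
\begin{gather*}
\cB(y):=\mathcal{P}[(y\cdot\nabla)y],\qquad\cC(y):=\mathcal{P}[|y|^{r-1}y],\qquad\cN(y):=\G(y)-\mu\Lambda y,\\
\cD(y):=\|\Lambda y\|^2+\int_{\T^d}|y|^{r-1}\big(|\nabla y|^2+|y|^2\big)\d\xi .
\end{gather*}
Since $(\cB(y),y)=0$, we have
\begin{equation}\label{energy}
(\G(y),y)=\mu\|\nabla y\|^2+\alpha\|y\|^2+\beta\|y\|_{\L^{r+1}}^{r+1}\geq0.
\end{equation}
The next estimates are of a standard kind (cf. \cite{HR,GM1}; the constant $4$ in \eqref{range} is that of \cite{HR}). They are proved in Appendix \ref{app}.

\begin{lemma}\label{lemG}
There are $c_0,C_0>0$ such that, for $x,y\in\V_2$ and $z=y-x$,
\begin{align}
(\G(y)-\G(x),z)&\geq c_0\big(\|z\|_\V^2+\|z\|_{\L^{r+1}}^{r+1}\big)-C_0\|z\|^2,\label{G1}\\
(\G(y),\Lambda y)&\geq c_0\cD(y)-C_0\|y\|_\V^2,\label{G2}\\
\|\G(y)\|&\leq C_0(1+\cD(y))^{\frac{r}{r+1}}.\label{G3}
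\end{align}
If moreover $\|\Lambda^{7/8}x\|,\|\Lambda^{7/8}y\|\leq R$, then
\begin{equation}\label{G4}
\|\cN(y)-\cN(x)\|\leq C_R\|z\|_\V.
\end{equation}
In particular, $\G:\V_2\to\H$ is continuous.
\end{lemma}

\section{The HJB equation and viscosity solutions}\label{sec3}

\subsection{Hypotheses}
The first hypothesis is \cite[Hypothesis 3.1]{GM1}. It is assumed throughout.

\begin{hypothesis}\label{hypQ}
$\Q$ is a bounded, non-negative, self-adjoint operator on $\H$, and $\Lambda^{1/2}\Q^{1/2}$ is Hilbert-Schmidt. We write $\fq$ for the square of its Hilbert-Schmidt norm.
\end{hypothesis}

The second is \cite[Hypothesis 5.10]{GM1}.

\begin{hypothesis}\label{hypF}
$F:[0,T]\times\V\times\H\to\R$ and $g:\V\to\R$. There are moduli of continuity $\omega$ and $\omega_R$, $R>0$, such that for $\|x\|_\V,\|y\|_\V\leq R$,
\begin{align}
|F(t,y,p)-F(t,x,p)|&\leq\omega_R(\|y-x\|_\V)+\omega(\|y-x\|_\V\|p\|),\nonumber\\
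|F(t,y,p)-F(t,y,q)|&\leq\omega\big((1+\|y\|_\V)\|p-q\|\big),\nonumber\\
|F(t,y,p)-F(s,y,p)|&\leq\omega_R(|t-s|)\quad\text{if }\|p\|_\V\leq R,\label{F3}\\
|g(y)-g(x)|&\leq\omega_R(\|y-x\|).\nonumber
\end{align}
\end{hypothesis}

The third is the special case with Lipschitz structure and H\"older costs. Its parameter is $\theta\in(0,1]$.

\begin{hypothesis}\label{hypH}
Condition \eqref{F3} holds. There are $L,k\geq0$ such that, with $\varpi:=(1+\|x\|_\V+\|y\|_\V)^k$,
\begin{align}
|F(t,y,p)-F(t,x,p)|&\leq L\varpi\|y-x\|_\V^\theta+L\|y-x\|_\V\|p\|,\label{H1}\\
|F(t,y,p)-F(t,y,q)|&\leq L(1+\|y\|_\V)\|p-q\|,\label{H2}\\
|g(y)-g(x)|&\leq L\varpi\|y-x\|^\theta.\label{H4}
\end{align}
\end{hypothesis}

Under Hypothesis \ref{hypH}, $F$ is continuous on $[0,T]\times\V\times\H$, and $|F(t,y,0)|+|g(y)|\leq C\rho(y)^{k+1}$.

\subsection{Viscosity solution}
A \emph{test function} is a function
$$\psi(t,y)=\varphi(t,y)+\fh(t)\rho(y)^n,\qquad n\geq1,$$
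where $\fh\in\mathrm{C}^1(0,T)$ is positive, $\varphi\in\mathrm{C}^{1,2}((0,T)\times\H)$, and $\varphi_t,\D\varphi,\D^2\varphi$ are uniformly continuous on $[\eps,T-\eps]\times\H$ for each $\eps>0$. At $y\in\V_2$, the derivatives of the radial part are understood as
\begin{equation}\label{radial}
\D\rho^n=2n\rho^{n-1}\Lambda y,\qquad\tfrac12\Tr(\Q\D^2\rho^n)=n\fq\rho^{n-1}+2n(n-1)\rho^{n-2}\|\Q^{1/2}\Lambda y\|^2.
\end{equation}
We abbreviate
\begin{equation*}
\cE[\phi]:=\phi_t+\tfrac12\Tr(\Q\D^2\phi)-(\G(y),\D\phi)+F(t,y,\D\phi).
\end{equation*}

\begin{definition}[{\cite[Definition 5.9]{GM1}}]\label{defvisc}
A weakly sequentially upper semicontinuous $u:(0,T]\times\V\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB} if $u(T,\cdot)\leq g$ and the following holds. Whenever $\psi$ is a test function and $u-\psi$ has a global maximum at $(t,y)\in(0,T)\times\V$, we have $y\in\V_2$ and $\cE[\psi](t,y)\geq0$.

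A weakly sequentially lower semicontinuous $u$ is a \emph{viscosity supersolution} if $u(T,\cdot)\geq g$ and, at each global minimum $(t,y)\in(0,T)\times\V$ of $u+\psi$, we have $y\in\V_2$ and $\cE[-\psi](t,y)\leq0$. A \emph{viscosity solution} has both properties.
\end{definition}

The substitution
\begin{equation}\label{flip}
(u,\ g,\ F(t,y,p))\mapsto(-u,\ -g,\ -F(t,y,-p))
\end{equation}
exchanges subsolutions and supersolutions, and preserves the hypotheses.

If Hypothesis \ref{hypF} holds, and $r>3$ or $2\beta\mu\geq1$, then \cite[Theorem 5.11]{GM1} shows that \eqref{HJB} has at most one viscosity solution of polynomial growth. None of our proofs uses this result.

\subsection{A Lyapunov function}
Assume \eqref{H2}, and define the sublinear operator
\begin{equation*}
\cL\phi:=\phi_t+\tfrac12\Tr(\Q\D^2\phi)-(\G(y),\D\phi)+L(1+\|y\|_\V)\|\D\phi\|.
\end{equation*}
Then
\begin{equation}\label{sublin}
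\cE[\phi+\psi]\leq\cE[\phi]+\cL\psi,\qquad\cE[\phi-\psi]\geq\cE[\phi]-\cL\psi.
\end{equation}
For functions on $\H_N$, we define $\cE_N$ and $\cL_N$ by the same formulas. The derivatives are then taken in $\H_N$, and $\Q$ is replaced by $\Q_N:=P_N\Q P_N$.

\begin{lemma}\label{lemW}
For each $m\geq1$ there is $K_m>0$ such that $W_m(t,y):=e^{K_m(T-t)}\rho(y)^m$ satisfies
$$\cL W_m\leq-W_m-c_0\cD\quad\text{on }[0,T]\times\V_2.$$
The same inequality holds for $\cL_N$ on $[0,T]\times\H_N$, for all $N$.
\end{lemma}

\begin{proof}
Since $\|\Q^{1/2}\Lambda y\|^2\leq\fq\|y\|_\V^2$, the trace term in \eqref{radial} with $n=m$ is at most $C\rho^{m-1}$. The same is true on $\H_N$. By \eqref{G2} and Young's inequality,
$$-2(\G(y),\Lambda y)+2L(1+\|y\|_\V)\|\Lambda y\|\leq-c_0\cD(y)+C\rho(y).$$
Hence $\cL\rho^m\leq C\rho^m-c_0\cD$, and we take $K_m=C+1$.
\end{proof}

\section{Galerkin approximation and continuous dependence results}\label{sec4}
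In this section Hypothesis \ref{hypH} holds with any $\theta\in(0,1]$, and $m:=k+2$. \emph{All constants are independent of $N$.} We consider
\begin{equation}\label{EN}
\cE_N[u]=0\ \text{ in }(0,T)\times\H_N,\qquad u(T,\cdot)=g\ \text{ on }\H_N,
\end{equation}
in the usual finite-dimensional viscosity sense \cite{CIL}. We often use
\begin{equation}\label{young}
\varpi a^\theta\leq\eta^\theta\varpi^2+\eta^{\theta-2}a^2\qquad(a\geq0,\ \eta>0),
\end{equation}
which follows from $(a/\eta)^\theta\leq\max\{1,a/\eta\}$ and $\varpi\geq1$.

\begin{lemma}\label{double}
Let $u$ be a subsolution and $v$ a supersolution of \eqref{EN}, and let $\phi_1,\phi_2,\Psi$ be smooth. Suppose that
\begin{equation}\label{Theta}
\Theta(t,y,x):=u(t,y)-v(t,x)-\phi_1(t,y)-\phi_2(t,x)-\Psi(t,y-x)
\end{equation}
has a local maximum at $(t,y,x)$ with $0<t<T$. Put $z=y-x$ and $p=\D\Psi(t,z)$. Then
\begin{equation}\label{doubleineq}
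0\leq\cL_N\phi_1(t,y)+\cL_N\phi_2(t,x)+\mathcal{R}+L\varpi\|z\|_\V^\theta,
\end{equation}
where $\mathcal{R}:=\Psi_t(t,z)-(\G(y)-\G(x),p)+L\|z\|_\V\|p\|$.
\end{lemma}

\begin{proof}
We apply the parabolic theorem of sums \cite[Theorem 8.3]{CIL}, with time reversed, to $u-\phi_1$ and $-v-\phi_2$. Its one-sided bound on time derivatives holds because both functions are subsolutions of parabolic equations with continuous nonlinearities. We obtain elements $(b_1,p,X_1)$ and $(b_2,-p,X_2)$ of their closed parabolic superjets with $b_1+b_2=\Psi_t$. The Hessian of $\Psi(t,y-x)$ annihilates vectors of the form $(\xi,\xi)$, so also $X_1+X_2\leq0$. We subtract the viscosity inequality for $v$ from that for $u$. We then remove $\D\phi_1$ and $\D\phi_2$ from $F$ by \eqref{H2}, and apply \eqref{H1}.
\end{proof}

\begin{proposition}\label{holder}
There is $C_1$ with the following property. Let $u$ be a subsolution and $v$ a supersolution of \eqref{EN} such that $u$ and $-v$ are bounded above by a multiple of $\rho^{m-1}$. Then, for all $\eta>0$, $t\in(0,T]$ and $x,y\in\H_N$,
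\begin{equation}\label{holderineq}
u(t,y)-v(t,x)\leq C_1\big[\eta^\theta\big(\rho(y)^m+\rho(x)^m\big)+\eta^{\theta-2}\|y-x\|^2\big].
\end{equation}
In particular, $u\leq v$. The right hand side also bounds $|g(y)-g(x)|$.
\end{proposition}

\begin{proof}
Let $\gamma>0$ and $K=2C_0+L^2/c_0$. In \eqref{Theta} we take
$$\phi_1=\phi_2=B\eta^\theta W_m+\frac{\gamma}{t},\qquad\Psi=B\eta^{\theta-2}e^{K(T-t)}\|z\|^2.$$
The growth assumption ensures that $\Theta$ attains its maximum. By \eqref{G1}, we have $\mathcal{R}\leq-c_0B\eta^{\theta-2}\|z\|_\V^2$. By Lemma \ref{lemW}, the right hand side of \eqref{doubleineq} is then strictly less than
$$-B\eta^\theta\big(\rho(y)^m+\rho(x)^m\big)-c_0B\eta^{\theta-2}\|z\|_\V^2+L\varpi\|z\|_\V^\theta.$$
By \eqref{young}, this is non-positive for a large $B$ that does not depend on $\eta$ or $\gamma$. So the maximum lies at $t=T$. There $\Theta\leq0$ for large $B$, by \eqref{H4} and \eqref{young}, which also give the bound for $g$. We let $\gamma\to0$ to obtain \eqref{holderineq}. Taking $x=y$ and $\eta\to0$ gives $u\leq v$.
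\end{proof}

\begin{proposition}\label{galerkin}
Problem \eqref{EN} has a continuous solution $u_N$ with $|u_N|\leq C\rho^{m-1}$. Along a subsequence, $u_N(t,P_Ny)\to u(t,y)$ uniformly on bounded subsets of $(0,T]\times\V$. The limit is weakly sequentially continuous, $u(T,\cdot)=g$, and
\begin{equation}\label{limitbound}
|u(t,y)|\leq C\rho(y)^{m-1},\qquad|u(t,y)-u(t,x)|\leq C\big(\rho(y)^m+\rho(x)^m\big)\|y-x\|^\theta.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step-I:} \emph{Barriers.} For $s\in(0,T]$, $x\in\H_N$ and $\eta>0$, put
$$\phi_{s,x,\eta}(t,y):=C_1\big[\eta^\theta\big(W_m(t,y)+\rho(x)^m\big)+\eta^{\theta-2}\|y-x\|^2\big]+S(s-t).$$
By \eqref{energy} and \eqref{G3},
$$\cL_N\|y-x\|^2\leq\fq+2C_0\|x\|(1+\cD(y))^{\frac{r}{r+1}}+2L(1+\|y\|_\V)\|y-x\|.$$
Up to a constant, these terms and $|F(t,y,0)|$ are absorbed by any positive multiple of $\rho^m+\cD$. By Lemma \ref{lemW}, we can therefore choose $S$, depending only on $\eta$ and on a bound for $\|x\|$, such that
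$$\cL_N\phi_{s,x,\eta}+|F(t,y,0)|<0.$$
By \eqref{sublin}, for each constant $c$, the function $c+\phi_{s,x,\eta}$ is a strict classical supersolution and $c-\phi_{s,x,\eta}$ is a strict classical subsolution. The same holds for $BW_{m-1}$ and $-BW_{m-1}$ if $B$ is large. We also take $B$ so large that $|g|\leq B\rho^{m-1}$.

\smallskip\noindent
\textbf{Step-II:} \emph{Perron's method.} Let $\overline u$ be the infimum of $BW_{m-1}$ and all the functions $g(x)+\phi_{T,x,\eta}$. Let $\underline u$ be the supremum of $-BW_{m-1}$ and all the functions $g(x)-\phi_{T,x,\eta}$. By the classical maximum principle, each lower barrier lies below each upper barrier, so $\underline u\leq\overline u$. Both functions equal $g$ at $t=T$. Since $\overline u$ is upper semicontinuous and $\underline u$ is lower semicontinuous, every function between them attains $g$ continuously.

The upper envelope of $\underline u$ is a subsolution, and the lower envelope of $\overline u$ is a supersolution. They are ordered by Proposition \ref{holder}. Perron's method (\cite{Is1}, \cite[Section 4]{CIL}) gives a function $u_N$ between them whose upper and lower envelopes are a subsolution and a supersolution. By Proposition \ref{holder}, $u_N$ is continuous.

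\smallskip\noindent
\textbf{Step-III:} \emph{Compactness.} By \eqref{holderineq}, the inequality $|u_N(t,y)-u_N(s,x)|\leq\phi_{s,x,\eta}(t,y)$ holds at $t=s$. For $\gamma>0$, the functions $\pm u_N-\phi_{s,x,\eta}-\gamma/t$ attain their maxima over $(0,s]\times\H_N$. By Step-I, they cannot do so at a time $t<s$. Hence the inequality holds for all $t\leq s$, and
$$|u_N(t,x)-u_N(s,x)|\leq C\eta^\theta\rho(x)^m+S|s-t|.$$
Together with \eqref{holderineq}, this shows that the functions $u_N(t,P_Ny)$ are uniformly equicontinuous on bounded subsets of $(0,T]\times\V$ for the metric $|t-s|+\|y-x\|$. These sets are totally bounded in that metric. The Arzel\`a-Ascoli theorem gives the limit $u$ and its weak sequential continuity. The choice $\eta=\|y-x\|$ in \eqref{holderineq} gives \eqref{limitbound}.
\end{proof}

The next estimate is the main step towards existence. It improves \eqref{holderineq} when $y-x$ consists of high frequencies.

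\begin{proposition}\label{key}
For each $R>0$ there is $C_R$ with the following property. Let $0<\tau\leq1$ and $0<t_*\leq T-\tau$. Let $x_*,y_*\in\H_N$ satisfy $\|\Lambda x_*\|,\|\Lambda y_*\|\leq R$, and put $z_*=y_*-x_*$. Then
\begin{equation*}
|u_N(t_*,y_*)-u_N(t_*,x_*)|\leq C_R\big(\|e^{-\mu\tau\Lambda}z_*\|^2+\tau\|z_*\|^2\big)^{\theta/2}.
\end{equation*}
\end{proposition}

\begin{proof}
Constants may depend on $R$, but not on $\tau$.

\smallskip\noindent
\textbf{Step-I:} \emph{Localization.} We need to stay in a set where \eqref{G4} applies. The noise may have infinite trace in $\H^{7/4}$, so we use a high power of a Besov norm:
$$\Xi(v):=\sum_{j=0}^N4^{18j}\|\Delta_jv\|^{20},\qquad v\in\H_N.$$
Suppose that $\Xi(y-y_*)\leq1$. Then $a_j:=\|\Delta_j(y-y_*)\|\leq4^{-9j/10}$. Since $\frac9{10}>\frac78$, we get $\|\Lambda^{7/8}y\|\leq C$. By \eqref{G4} and $\cN(0)=0$, it follows that $\|\G(y)-\mu\Lambda(y-y_*)\|\leq C$. Moreover, $\Tr(\Q\Delta_j)\leq4^{-j}\fq$. Writing $b_j=4^ja_j$, we obtain
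\begin{align}
\cL_N[\Xi(\cdot-y_*)](y)&\leq20\sum_j4^{18j}\big(-\mu4^ja_j^{20}+Ca_j^{19}+10\fq\,4^{-j}a_j^{18}\big)\nonumber\\
&=20\sum_j4^{-j}\big(-\mu b_j^{20}+Cb_j^{19}+10\fq\,b_j^{18}\big)\leq C_2-1,\label{Xi}
\end{align}
for some $C_2\geq1$, because the polynomial in brackets is bounded above. The same holds with $x_*$ in place of $y_*$.

\smallskip\noindent
\textbf{Step-II:} \emph{The penalization.} Put $t_1=t_*+\tau$ and
$$E(t):=e^{-\mu(t_1-t)\Lambda},\qquad I(t,z):=\|E(t)z\|^2+\tau\|z\|^2.$$
For $\eta>0$, let $\sigma:=\eta\tau^{-1/(2-\theta)}$. Since $\theta\leq1$,
\begin{equation}\label{sigma}
\sigma^{\theta-2}=\tau\eta^{\theta-2},\qquad\tau\sigma^\theta\leq\eta^\theta.
\end{equation}
In \eqref{Theta} we take $u=v=u_N$ and
\begin{align*}
\Psi(t,z)&=\kappa(t)I(t,z),\qquad\kappa(t):=B\eta^{\theta-2}e^{K(t_1-t)/\tau},\\
\phi_1(t,y)&=B\eta^\theta+B\sigma^\theta\big[\Xi(y-y_*)+C_2(t_1-t)\big]+\frac{\gamma}{t-t_*},
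\end{align*}
where $\gamma>0$. The function $\phi_2$ is defined in the same way with $x_*$. Then $\Theta$ attains its maximum over
$$\mathcal{O}:=\{t_*<t\leq t_1,\ \Xi(y-y_*)\leq1,\ \Xi(x-x_*)\leq1\}.$$

Here $p=2\kappa(E^2z+\tau z)$, so $\|p\|\leq4\kappa I^{1/2}$. Also $\partial_t\|Ez\|^2=2\mu(\Lambda z,E^2z)$. By \eqref{G4}, on $\mathcal{O}$ we have
\begin{align*}
\mathcal{R}\leq\kappa\Big(-\frac{K}{\tau}I-2\mu\tau\|z\|_\V^2+C\|z\|_\V I^{1/2}\Big)\leq-\kappa\mu\tau\|z\|_\V^2\leq-\mu B\sigma^{\theta-2}\|z\|_\V^2,
\end{align*}
if we fix $K=C^2/(4\mu)$.

\smallskip\noindent
\textbf{Step-III:} \emph{Conclusion.} By \eqref{Xi}, the right hand side of \eqref{doubleineq} is strictly less than
$$-2B\sigma^\theta-\mu B\sigma^{\theta-2}\|z\|_\V^2+L\varpi\|z\|_\V^\theta.$$
The weight $\varpi$ is bounded on $\mathcal{O}$. By \eqref{young} with $\sigma$ in place of $\eta$, the last expression is non-positive for a large $B=B(R)$. So the maximum is not attained in the interior of $\mathcal{O}$.

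On the rest of $\mathcal{O}$, we have
$$\phi_1+\phi_2+\Psi\geq
\begin{cases}
B(\eta^\theta+\eta^{\theta-2}\|z\|^2),&\text{if }t=t_1,\\
B(\sigma^\theta+\sigma^{\theta-2}\|z\|^2),&\text{if }\Xi(y-y_*)=1\text{ or }\Xi(x-x_*)=1.
\end{cases}$$
In both cases \eqref{holderineq} gives $\Theta\leq0$, after enlarging $B$. Thus $\Theta\leq0$ on $\mathcal{O}$. We evaluate this at $(t,y_*,x_*)$, let $\gamma\to0$, and then let $t\downarrow t_*$. By \eqref{sigma},
$$u_N(t_*,y_*)-u_N(t_*,x_*)\leq C\big(\eta^\theta+\eta^{\theta-2}I(t_*,z_*)\big).$$
If $z_*\neq0$, we choose $\eta^2=I(t_*,z_*)$. Exchanging $x_*$ and $y_*$ completes the proof.
\end{proof}

\section{Existence of viscosity solutions}\label{sec5}

\begin{theorem}\label{thmA}
Let $d\in\{2,3\}$, and assume \eqref{range} and Hypothesis \ref{hypQ}. If Hypothesis \ref{hypH} holds with $\theta>\frac23$, then \eqref{HJB} has a viscosity solution, which satisfies \eqref{limitbound} with $m=k+2$.
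\end{theorem}

\begin{proof}
Let $u$ be the limit in Proposition \ref{galerkin}, and let $N$ run through the corresponding subsequence. By \eqref{flip}, it is enough to show that $u$ is a subsolution.

Let $\psi=\varphi+\fh\rho^n$ be a test function, and let $u-\psi$ have a global maximum at $(t_0,y_0)\in(0,T)\times\V$. We add $(t-t_0)^2+\|y-y_0\|^4$ to $\varphi$. This makes the maximum strict and does not change the derivatives at $(t_0,y_0)$. Fix a compact interval $\mathcal{I}\subset(0,T)$ with $t_0$ in its interior. The derivatives of the new $\varphi$ are continuous, and bounded on bounded subsets of $\mathcal{I}\times\H$.

\smallskip\noindent
\textbf{Step-I:} \emph{The contact points converge in $\V$.} Let $(t_N,y_N)$ maximize $u_N-\psi$ over
$$\mathcal{I}\times\{y\in\H_N:\|y\|_\V\leq\|y_0\|_\V+1\}.$$
Consider a subsequence along which $t_N\to\bar t$, $y_N\rightharpoonup\bar y$ in $\V$, and $\rho(y_N)\to\bar\rho\geq\rho(\bar y)$. Comparison with the point $(t_0,P_Ny_0)$ gives
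$$u(\bar t,\bar y)-\varphi(\bar t,\bar y)-\fh(\bar t)\bar\rho^{\,n}\geq(u-\psi)(t_0,y_0).$$
Since the maximum is strict, $(\bar t,\bar y)=(t_0,y_0)$ and $\bar\rho=\rho(y_0)$. Hence $t_N\to t_0$, and $y_N\to y_0$ strongly in $\V$. For large $N$ the maximum is therefore interior, and
\begin{equation}\label{subN}
\cE_N[\psi](t_N,y_N)\geq0.
\end{equation}
The gradient in \eqref{subN} is $P_N\pi_N+c_N\Lambda y_N$. Here $\pi_N:=\D\varphi(t_N,y_N)$ converges in $\H$, and $c_N:=2n\fh(t_N)\rho(y_N)^{n-1}$ converges to a positive number.

\smallskip\noindent
\textbf{Step-II:} \emph{They are bounded in $\V_2$.} From \eqref{subN} and \eqref{H2},
$$c_N(\G(y_N),\Lambda y_N)\leq C\big(1+\|\G(y_N)\|+\|\Lambda y_N\|\big).$$
By \eqref{G2} and \eqref{G3}, we get $\cD(y_N)\leq C(1+\cD(y_N))^{r/(r+1)}$. Thus $\|\Lambda y_N\|\leq R$ for some $R$, and $y_0\in\V_2$.

\smallskip\noindent
\textbf{Step-III:} \emph{They converge in $\V_2$.} Fix $j$ and put $z=\Delta_jy_N$ and $x=y_N-z$. Then $\|\Lambda x\|\leq R$ and $\|z\|\leq4^{-j}R$. We apply Proposition \ref{key} with $\tau=j4^{-j}/\mu$, which is allowed for all $j\geq j_0$, with $j_0$ independent of $N$. Since $\|e^{-\mu\tau\Lambda}z\|^2\leq e^{-2j}\|z\|^2\leq4^{-j}\|z\|^2$, we find
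$$u_N(t_N,y_N)-u_N(t_N,x)\leq C(j4^{-3j})^{\theta/2}.$$

The point $(t_N,x)$ is a competitor in Step-I, because $\|x\|_\V\leq\|y_N\|_\V$. Moreover, $\rho(y_N)^n-\rho(x)^n\geq\|z\|_\V^2\geq4^j\|z\|^2$. By maximality and Taylor's formula for $\varphi$,
$$\fh(t_N)4^j\|z\|^2\leq C(j4^{-3j})^{\theta/2}+\|\Delta_j\pi_N\|\|z\|+C\|z\|^2.$$
We enlarge $j_0$ to absorb the last term, multiply by $4^j$, and use Young's inequality. This gives
\begin{equation*}
\|\Lambda\Delta_jy_N\|^2\leq Cj\,4^{-j(\frac{3\theta}{2}-1)}+C\|\Delta_j\pi_N\|^2,\qquad j\geq j_0.
\end{equation*}
The first term is summable in $j$ because $\theta>\frac23$. Since $\pi_N$ converges in $\H$, the sums $\sum_{j\geq J}\|\Delta_j\pi_N\|^2$ tend to zero as $J\to\infty$, uniformly in $N$. So $\{\Lambda y_N\}$ is relatively compact in $\H$, and $y_N\to y_0$ in $\V_2$.

\smallskip\noindent
\textbf{Step-IV:} \emph{Passage to the limit.} We now have $\G(y_N)\to\G(y_0)$ and $P_N\pi_N+c_N\Lambda y_N\to\D\psi(t_0,y_0)$ in $\H$. Also $\Q_N\to\Q$ in trace norm and $\Tr(\Lambda\Q_N)\to\fq$. Since $F$ is continuous, \eqref{subN} yields $\cE[\psi](t_0,y_0)\geq0$.
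\end{proof}

\begin{remark}\label{remA}
1.) If $r>3$ or $2\beta\mu\geq1$, this solution is the only one of polynomial growth, by \cite[Theorem 5.11]{GM1}.

2.) The enstrophy problem of \cite{GM1} has $g(y)=\|y\|^2$ and
$$F(t,y,p)=\|\nabla\times y\|_{\L^2}^2+\inf_{\|a\|\leq R}\big\{(\mathcal{K}a,p)+\tfrac12\|a\|^2\big\}.$$
There the control operator $\mathcal{K}$ must map $\H$ into $\V$. Hypothesis \ref{hypH} holds with $\theta=k=1$ for every bounded operator $\mathcal{K}$ on $\H$. Examples are $\mathcal{K}=\mathrm{I}$, and $\mathcal{K}a=\mathcal{P}(\mathbf{1}_{G}a)$ for a measurable set $G\subset\T^d$.
\end{remark}

\section{Non-existence of viscosity solutions}\label{sec6}
Throughout this section, $\vartheta$ is a smooth non-increasing function with $\vartheta=1$ on $(-\infty,1]$ and $\vartheta=0$ on $[2,\infty)$.

\subsection{Barriers and a reference flow}

\begin{lemma}\label{barrier}
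Assume \eqref{H2}. Let $u$ be a viscosity solution of \eqref{HJB} with $|u|\leq C\rho^{m-1}$ for some $m\geq1$. Let $0<t_1<T$ and $\eps\geq0$. Suppose that $\phi,\phi_t,\D\phi,\D^2\phi$ are bounded and uniformly continuous on $[t_1,T]\times\H$.
\begin{itemize}
\item[(i)] If $\phi(T,\cdot)\geq g$ and $\cE[\phi]\leq\eps\rho^m$ on $(t_1,T)\times\V_2$, then $u\leq\phi+\eps W_m$ on $[t_1,T]\times\V$.
\item[(ii)] If $\phi(T,\cdot)\leq g$ and $\cE[\phi]\geq-\eps\rho^m$ on $(t_1,T)\times\V_2$, then $u\geq\phi-\eps W_m$ on $[t_1,T]\times\V$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{flip}, it suffices to prove (i). For $\delta>\eps$ and $\gamma>0$, put $\Theta=u-\phi-\delta W_m-\gamma/(t-t_1)$. This function is weakly sequentially upper semicontinuous. It tends to $-\infty$ as $t\downarrow t_1$ or $\|y\|_\V\to\infty$. Suppose that it is positive somewhere. Then it has a positive maximum at some $(\bar t,\bar y)$ with $t_1<\bar t<T$.

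Choose a smooth $\zeta:\R\to[0,1]$ which vanishes near $(-\infty,t_1]$ and equals $1$ near $\bar t$. Then
$$\psi:=\zeta(t)\Big(\phi+\frac{\gamma}{t-t_1}\Big)+\delta W_m+C(1-\zeta(t))\rho^m$$
is a test function, and $u-\psi\leq\zeta\Theta$ with equality near $\bar t$. So $u-\psi$ has a global maximum at $(\bar t,\bar y)$. Hence $\bar y\in\V_2$, and by \eqref{sublin} and Lemma \ref{lemW},
$$0\leq\cE[\psi](\bar t,\bar y)\leq(\eps-\delta)\rho(\bar y)^m<0.$$
This contradiction shows that $\Theta\leq0$. We let $\gamma\to0$ and $\delta\to\eps$, and use the continuity of $u$ at $t=t_1$.
\end{proof}

For $j\geq0$, let $e_j$ be the shear flow $\sin(2\pi2^j\xi_2/\mathfrak{l})\,(1,0,\ldots)$, normalized in $\H$. These fields are orthonormal and uniformly bounded in $\L^\infty$. They satisfy $\A e_j=\lambda_je_j$, where $\lambda_j=\lambda_04^j$ and $\lambda_0=(2\pi/\mathfrak{l})^2$. Let $e_*$ be the constant field in the second coordinate direction with $\|e_*\|=1$.

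Fix $\mathfrak{a}\geq1$ such that $c_1:=\mathfrak{a}^2\lambda_0/4>\fq$. Fix also $\chi\in\mathrm{C}_c^\infty(\frac12,8)$ with $\chi=1$ on $[1,4]$. We set
\begin{equation*}
t_0:=\frac T2,\qquad h:=t-t_0,\qquad Z(t):=\mathfrak{a}h\sum_{j\geq0}\chi(4^jh)e_j .
\end{equation*}
Thus $Z=0$ for $h\leq0$. For $h>0$ at most two terms are non-zero, and for them $4^j$ is comparable to $1/h$. So $Z$ is smooth for $h>0$, and there
\begin{equation}\label{Zbounds}
\begin{gathered}
\|Z\|_{\L^\infty}\leq Ch,\qquad\|Z\|_\V+\|Z'\|_{\V^*}\leq Ch^{1/2},\\
\|\Lambda Z\|+\|Z'\|\leq C,\qquad\|Z'\|_\V\leq Ch^{-1/2}.
\end{gathered}
\end{equation}
In particular, $Z\in\mathrm{C}^{1/2}([0,T];\V)$. With the convention $Z'(t_0)=0$, we define
\begin{equation*}
f_0:=Z'+\mu\A Z,\qquad f:=Z'+\G(Z)=f_0+\alpha Z+\beta|Z|^{r-1}Z.
\end{equation*}
The last equality holds because $Z$ is a shear flow. By \eqref{Zbounds}, both forces are bounded in $\H$ and continuous with values in $\V^*$. Both are orthogonal to $e_*$, as is $Z$.

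For $0<\tau\leq\min\{1,T/2\}$, let $j(\tau)$ be the integer with $1\leq4^{j(\tau)}\tau<4$. If $\|y\|_\V^2\leq c_1\tau$, then $|(y,e_{j(\tau)})|\leq\lambda_{j(\tau)}^{-1/2}\|y\|_\V\leq\mathfrak{a}\tau/2$. Therefore
\begin{equation}\label{late}
\big(y-Z(t_0+\tau),e_{j(\tau)}\big)\leq-\frac\tau2\qquad\text{if }\|y\|_\V^2\leq c_1\tau.
\end{equation}

Both examples rest on the following obstruction.

\begin{lemma}\label{touch}
Let $F(t_0,0,0)=0$. Suppose that $u\leq0$, that $u(t_0,0)=0$, and that for some $\tau_0>0$,
\begin{equation}\label{loss}
u(t_0+\tau,y)\leq-\frac\tau8\qquad\text{whenever }0<\tau<\tau_0\text{ and }\|y\|_\V^2\leq c_1\tau.
\end{equation}
Then $u$ is not a viscosity subsolution of \eqref{HJB}.
\end{lemma}

\begin{proof}
Consider the test function
$$\psi(t,y)=\frac18\Big(\frac{\rho(y)-1}{c_1}-h+\frac{h^2}{\tau_0}\Big).$$
In the region described in \eqref{loss}, we have $u\leq-h/8\leq\psi$. Everywhere else, $u\leq0\leq\psi$. So $u-\psi$ has a global maximum at $(t_0,0)$. At that point $\D\psi=0$, and $\cE[\psi]=\frac18(\fq/c_1-1)<0$.
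\end{proof}

\subsection{Sharpness of the exponent}
Let $\Pi$ be the orthogonal projection of $\H$ onto $\{e_*\}^\perp$, and let $R:=1+\sup_t\|f(t)\|$. For $M>0$, we define
\begin{align*}
F_1(t,y,p)&:=(f(t),p)-M\|y-Z(t)\|_\V\|p\|,\\
F_2(t,y,p)&:=R\|\Pi p\|-M\|y-Z(t)\|_\V\|p\|,\\
g(y)&:=-\min\{1,|(y,e_*)|^{2/3}\}.
\end{align*}
The first Hamiltonian is of Bellman type, since
$$F_1(t,y,p)=\inf_{\|a\|\leq1}\big(f(t)+M\|y-Z(t)\|_\V a,\,p\big).$$
The second is of Isaacs type: the force $f(t)$ is replaced by the control of a maximizing player. It satisfies $|F_2(t,y,p)-F_2(s,y,p)|\leq C|t-s|^{1/2}\|p\|$. So the next result does not depend on the weak form of the time continuity in \eqref{F3}.

\begin{theorem}\label{thmB}
Let $d\in\{2,3\}$, assume \eqref{range}, and let $\Q=0$. The pairs $(F_1,g)$ and $(F_2,g)$ satisfy Hypothesis \ref{hypH} with $k=0$ and every $\theta\leq\frac23$. If $M$ is large enough, then for neither pair does \eqref{HJB} have a viscosity solution of polynomial growth.
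\end{theorem}

\begin{proof}
Hypothesis \ref{hypH} follows from the properties of $Z$ and $f$, and from $|g(y)-g(x)|\leq\min\{1,\|y-x\|^{2/3}\}$. Note that $F_1\leq F_2$. Let $F\in\{F_1,F_2\}$, and suppose that $u$ is a viscosity solution of polynomial growth. We check the assumptions of Lemma \ref{touch}. Throughout, $w:=y-Z(t)$, so that $(w,e_*)=(y,e_*)$.

\smallskip\noindent
\textbf{Step-I:} \emph{$u\leq0$ and $u(t_0,0)=0$.} The first claim is Lemma \ref{barrier}(i) with $\phi=0$.

For $\eta\in(0,1)$, let $\Phi$ be smooth and non-decreasing, with $\Phi(0)=\eta$ and $\Phi=1$ on $[\eta^3,\infty)$. Put $\phi=-\Phi(e^{K(T-t)}\|w\|^2)$ for $t>t_0$. Since $\Phi(s)\geq\min\{1,s^{1/3}\}$ for $s\geq0$, we have $\phi(T,\cdot)\leq g$. Using $F\geq F_1$ and $Z'=f-\G(Z)$, we compute
$$\cE[\phi]\geq\Phi'e^{K(T-t)}\big[K\|w\|^2+2(\G(y)-\G(Z),w)-2M\|w\|_\V\|w\|\big].$$
By \eqref{G1}, this is non-negative for $K=2C_0+M^2/c_0$. Lemma \ref{barrier}(ii) gives $u(t,Z(t))\geq-\eta$ for all $t>t_0$. We let $\eta\to0$ and then $t\downarrow t_0$.

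\smallskip\noindent
\textbf{Step-II:} \emph{Construction of an upper barrier.} In the rest of the proof, $C$, $C_*$ and the small number $\tau_0$ do not depend on $M$, $\tau$ or $y_1$. Let $0<\tau<\tau_0$ and $\|y_1\|_\V^2\leq c_1\tau$. The data do not change if $e_*$ is replaced by $-e_*$, so we may assume that $(y_1,e_*)\geq0$. Put
$$t_1=t_0+\tau,\qquad j=j(\tau),\qquad w_1=y_1-Z(t_1),\qquad v=P_jw_1.$$
Since $\|w_1\|_\V^2\leq C\tau$, we have
$$\|v\|_\V\leq C\tau^{1/2},\qquad\|w_1-v\|^2\leq C\tau^2,\qquad\|v\|_{\L^\infty}\leq C\|\Lambda v\|\leq C.$$
On $[t_1,T]$ we define
\begin{equation*}
b(t):=4\vartheta\Big(\frac{8R(t-t_1)}{\|v\|}\Big)v-\tau^{1/2}\vartheta\Big(\frac{16R(t-t_1)}{\tau}\Big)e_j,\qquad\gamma(t):=2R\int_t^T\|b(s)\|\d s.
\end{equation*}
The first term of $b$ is omitted if $v=0$. For small $\tau_0$ we have $b(T)=0$. Since $\|e_j\|_\V\leq C\tau^{-1/2}$, $\|e_j\|_{\V^*}\leq C\tau^{1/2}$ and $\int_0^\infty\vartheta\leq2$,
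\begin{equation}\label{bbounds}
\|b\|\leq C\tau^{1/2},\qquad\|b\|_\V+\|b\|_{\L^\infty}+\|b'\|_{\V^*}\leq C,\qquad0\leq\gamma\leq2\|v\|^2+\tfrac14\tau^{3/2}.
\end{equation}
Set
$$J(t,y):=(w,e_*+b(t))-\|w\|^2-\gamma(t),\qquad\delta:=\tfrac1{16}\tau^{3/2}.$$
By \eqref{late} and \eqref{bbounds}, for small $\tau_0$,
\begin{equation}\label{Jstart}
J(t_1,y_1)\geq4\|v\|^2+\tfrac12\tau^{3/2}-\big(\|v\|^2+C\tau^2\big)-\big(2\|v\|^2+\tfrac14\tau^{3/2}\big)\geq2\delta.
\end{equation}

The barrier is $\phi:=-\Phi(J)$, where now $\Phi(s):=\delta^{2/3}(1-\vartheta(s/\delta))$. If $J\geq0$, then $\|w\|\leq\|e_*+b\|\leq2$. So $\phi$ vanishes outside a bounded set, and it has the regularity required in Lemma \ref{barrier}. Moreover, $\Phi\leq\delta^{2/3}\leq1$, $\Phi=0$ on $(-\infty,\delta]$, and $J(T,y)\leq(y,e_*)$. Hence $\phi(T,\cdot)\geq g$.

\smallskip\noindent
\textbf{Step-III:} \emph{$\cE[\phi]\leq0$.} We need only consider points with $y\in\V_2$ and $\delta\leq J\leq2\delta$, since $\Phi'(J)=0$ elsewhere. At such points $\|w\|\leq2$. Also $\D J=e_*+b-2w$, so for small $\tau_0$,
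\begin{equation}\label{DJ}
\|\D J\|^2=\|e_*+b\|^2-4(J+\gamma)\geq\tfrac14.
\end{equation}
We have $J_t=-(Z',\D J)+(w,b')+2R\|b\|$. Since $F\leq F_2$, it follows that $\cE[\phi]\leq\Phi'(J)\,\mathcal{S}$, where
$$\mathcal{S}:=(\G(y)-\G(Z),\D J)+\big[(f,\D J)+R\|\Pi\D J\|-2R\|b\|\big]-(w,b')-M\|w\|_\V\|\D J\|.$$
Because $f=\Pi f$ and $\|\Pi\D J\|\leq\|b\|+2\|w\|$, the square bracket is at most $4R\|w\|$. By \eqref{bbounds}, $|(w,b')|\leq C\|w\|_\V$.

It remains to estimate the first term of $\mathcal{S}$. Since $\|y\|$, $\|Z\|_\V$ and $\|Z\|_{\L^\infty}$ are bounded,
$$\|(y\cdot\nabla)w+(w\cdot\nabla)Z\|_{\L^1}\leq C\|w\|_\V,\qquad\big||y|^{r-1}y-|Z|^{r-1}Z\big|\leq C(|w|+|w|^r).$$
The field $e_*+b$ is bounded in $\V\cap\L^\infty$. Using $|w|^r\leq\eps|w|^{r+1}+C_\eps|w|$, we get
$$(\G(y)-\G(Z),e_*+b)\leq C\|w\|_\V+2c_0\|w\|_{\L^{r+1}}^{r+1}.$$
On the other hand, \eqref{G1} and $\|w\|\leq2$ give
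$$(\G(y)-\G(Z),-2w)\leq4C_0\|w\|-2c_0\|w\|_{\L^{r+1}}^{r+1}.$$
Adding these bounds and using \eqref{DJ}, we obtain $\mathcal{S}\leq(C_*-M/2)\|w\|_\V$. This is non-positive if $M\geq2C_*$.

\smallskip\noindent
\textbf{Step-IV:} \emph{The contradiction.} By Lemma \ref{barrier}(i) and \eqref{Jstart},
$$u(t_1,y_1)\leq-\delta^{2/3}=-16^{-2/3}\tau\leq-\frac{\tau}{8}.$$
This is \eqref{loss}. Since $F(t_0,0,0)=0$, Lemma \ref{touch} shows that $u$ is not a subsolution.
\end{proof}

\subsection{A linear equation with arbitrary noise}

\begin{theorem}\label{thmC}
Let $d\in\{2,3\}$ and assume \eqref{range}. If $d=3$, assume also that $r\leq5$. Let $\Q$ be any operator satisfying Hypothesis \ref{hypQ}. Then there is a function $\ell$ of polynomial growth, uniformly continuous on bounded subsets of $[0,T]\times\V$, with the following property. The data
$$F(t,y,p)=(f_0(t),p)+\ell(t,y),\qquad g=0$$
satisfy Hypothesis \ref{hypF}, and \eqref{HJB} has no viscosity solution of polynomial growth.
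\end{theorem}

\begin{proof}
The restriction on $r$ gives $\V\hookrightarrow\L^{r+1}$. We first write down the only candidate for a solution, and then compute $\ell$ from it. Put
$$\mathcal{T}\phi:=\phi_t+\tfrac12\Tr(\Q\D^2\phi)-(\G(y)-f_0(t),\D\phi).$$

\smallskip\noindent
\textbf{Step-I:} \emph{The candidate.} Let $q_j:=(\Q e_j,e_j)$. By Hypothesis \ref{hypQ}, the sequence $\eps_j:=2^{-j/(r-1)}+4^jq_j$ is summable. So we can choose integers $n_j\to\infty$ with $4\leq n_j\leq n_{j+1}\leq n_j+1$, growing so slowly that
\begin{equation}\label{slow}
\sum_jE_j^2\eps_j<\infty,\qquad\text{where }E_j:=e^{2\mu\lambda_0n_j}.
\end{equation}
With $U(s):=1-\vartheta(8s^2)$, we define
\begin{gather*}
\zeta_j(t,y):=4^je^{\mu\lambda_jh}(y-Z(t),e_j),\\
\kappa_j(t):=\vartheta(4^jh/n_j),\qquad a_j(y):=\vartheta(2^j\|y\|^2),\qquad b_j:=U(\zeta_j),\qquad v_j:=-4^{-j}\kappa_ja_jb_j.
\end{gather*}
The coefficient $(Z(t),e_j)$ is smooth on all of $[0,T]$. So $v_j$ is smooth on $[0,T]\times\H$, with bounded derivatives of all orders. Fix $j_0$ such that $\kappa_j(T)=0$ for all $j\geq j_0$, and put
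$$u^J:=\sum_{j=j_0}^Jv_j,\qquad u:=\sum_{j\geq j_0}v_j.$$
The series converges uniformly, and $u\leq0$. Each $v_j$ vanishes near $(t_0,0)$, since $\zeta_j(t_0,0)=0$. In particular, $u(t_0,0)=0$.

Let $\tau$ be small, $j=j(\tau)$ and $\|y\|_\V^2\leq c_1\tau$. Then $\kappa_j(t_0+\tau)=a_j(y)=1$. By \eqref{late}, $|\zeta_j(t_0+\tau,y)|\geq\frac12$, so $b_j=1$ there. Hence $u(t_0+\tau,y)\leq-4^{-j}\leq-\tau/4$, and \eqref{loss} holds.

\smallskip\noindent
\textbf{Step-II:} \emph{The source term.} Let $\ell_j:=-\mathcal{T}v_j$, that is,
\begin{equation}\label{ellj}
\ell_j=4^{-j}\kappa_j'a_jb_j+4^{-j}\kappa_j\big[b_j\mathcal{T}a_j+a_j\mathcal{T}b_j+(\Q\D a_j,\D b_j)\big].
\end{equation}
The operator $\G$ enters only through $(\G(y),y)$ and $(\G(y),e_j)$. These extend to functions on $\V$ that are Lipschitz on bounded sets, by \eqref{energy} and $\V\hookrightarrow\L^{r+1}$. Since $f_0\in\mathrm{C}([0,T];\V^*)$, each $\ell_j$ is uniformly continuous on bounded subsets of $[0,T]\times\V$.

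The first term in \eqref{ellj} is bounded by $C/n_j$. It is supported where $n_j4^{-j}\leq h\leq2n_j4^{-j}$, and these intervals are pairwise disjoint.

On the support of the second term, $e^{\mu\lambda_jh}\leq E_j$ and $\|y\|^2\leq2^{1-j}$. There, by \eqref{energy},
$$|\mathcal{T}a_j|\leq C2^j\rho^{\frac{r+1}2},\qquad\|\Q^{1/2}\D a_j\|^2\leq C2^j,\qquad\|\Q^{1/2}\D b_j\|^2\leq C16^jE_j^2q_j.$$
The definition of $f_0$ gives $\partial_t\zeta_j-(\mu\A y-f_0,\D\zeta_j)=0$. Therefore
$$4^{-j}|\mathcal{T}b_j|\leq CE_j\big|(\cB(y)+\alpha y+\beta\cC(y),e_j)\big|+C4^jE_j^2q_j.$$
Since $e_j$ is bounded in $\L^\infty$, H\"older's inequality yields
\begin{align*}
\big|(\cB(y)+\alpha y+\beta\cC(y),e_j)\big|&\leq C\Big(\|y\|\|y\|_\V+\|y\|+\|y\|^{\frac{2}{r-1}}\|y\|_{\L^{r+1}}^{\frac{(r+1)(r-2)}{r-1}}\Big)\\
&\leq C2^{-\frac{j}{r-1}}\rho^{\frac{r+1}2}.
\end{align*}
So the second term in \eqref{ellj} is bounded by $CE_j^2\eps_j\rho^{(r+1)/2}$.

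By \eqref{slow} and $n_j\to\infty$, the sums $\ell^J:=\sum_{j=j_0}^J\ell_j$ converge to a function $\ell$, and
\begin{equation}\label{ellconv}
|\ell|\leq C\rho^{\frac{r+1}2},\qquad|\ell-\ell^J|\leq\delta_J\rho^{\frac{r+1}2},\qquad\delta_J\to0.
\end{equation}
Thus $\ell$ is uniformly continuous on bounded sets, and $\ell(t_0,0)=0$. Since $f_0$ is bounded in $\H$ and continuous in $\V^*$, Hypothesis \ref{hypF} and \eqref{H2} hold.

\smallskip\noindent
\textbf{Step-III:} \emph{The contradiction.} Let $\widetilde u$ be a viscosity solution of polynomial growth. We have $u^J(T,\cdot)=0$ and $\cE[u^J]=\ell-\ell^J$. For a large $m$, Lemma \ref{barrier} and \eqref{ellconv} give $|\widetilde u-u^J|\leq\delta_JW_m$. Letting $J\to\infty$, we find $\widetilde u=u$. By Step-I and Lemma \ref{touch}, $u$ is not a subsolution.
\end{proof}

\begin{corollary}\label{corC}
In the setting of Theorem \ref{thmC}, put $F^J(t,y,p):=(f_0(t),p)+\ell^J(t,y)$. Then $u^J$ is a viscosity solution of \eqref{HJB} with data $(F^J,0)$. As $J\to\infty$, we have $F^J\to F$ uniformly for $y$ in bounded subsets of $\V$, and $u^J\to u$ uniformly on $(0,T]\times\V$. The limit $u$ is not a viscosity subsolution for $(F,0)$.
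\end{corollary}

\begin{proof}
Only the first claim remains to be proved. The function $u^J$ is smooth on $[0,T]\times\H$, and it satisfies its equation at every $y\in\V_2$. Let $\psi=\varphi+\fh\rho^n$ be a test function, and let $u^J-\psi$ have a maximum at $(t,y)\in(0,T)\times\V$. Differentiation in the directions of $\V$ gives
$$2n\fh\rho^{n-1}\Lambda y=\D u^J-\D\varphi\in\H.$$
So $y\in\V_2$ and $\D\psi=\D u^J$. Also $\psi_t=u^J_t$.

Let $\{\xi_i\}$ be an orthonormal basis of $\H$. The vectors $\Q^{1/2}\xi_i$ lie in $\V$. Summing the second order conditions in these directions, we get $\Tr(\Q\D^2u^J)\leq\Tr(\Q\D^2\psi)$. This proves the subsolution inequality. The supersolution inequality follows by \eqref{flip}.
\end{proof}

\appendix
\section{Some useful estimates}\label{app}

\begin{proof}[Proof of Lemma \ref{lemG}]
By \eqref{range}, there are $\eps\in(0,1)$ and $C$ such that $\frac{a^2}{4(1-\eps)\mu}\leq(1-\eps)\beta a^{r-1}+C$ for all $a\geq0$. Hence
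\begin{equation}\label{pointwise}
a\,s_1s_2\leq(1-\eps)\big(\mu s_1^2+\beta a^{r-1}s_2^2\big)+Cs_2^2,\qquad a,s_1,s_2\geq0.
\end{equation}

\noindent
\emph{Proof of \eqref{G1}.} Put $v=\frac12(x+y)$. Then $\cB(y)-\cB(x)=\mathcal{P}[(v\cdot\nabla)z+(z\cdot\nabla)v]$, and integration by parts gives
$$|(\cB(y)-\cB(x),z)|\leq\int_{\T^d}|v||\nabla z||z|\d\xi.$$
Pointwise, we have
$$(|y|^{r-1}y-|x|^{r-1}x)\cdot z=\tfrac12(|y|^{r-1}+|x|^{r-1})|z|^2+\tfrac12(|y|^{r-1}-|x|^{r-1})(|y|^2-|x|^2).$$
The last term is non-negative. By convexity, the term before it dominates both $|v|^{r-1}|z|^2$ and $2^{1-r}|z|^{r+1}$. We apply \eqref{pointwise} with $(a,s_1,s_2)=(|v|,|\nabla z|,|z|)$ and obtain
$$(\G(y)-\G(x),z)\geq\eps\mu\|\nabla z\|^2+\eps\beta2^{1-r}\|z\|_{\L^{r+1}}^{r+1}-C\|z\|^2.$$

\noindent
\emph{Proof of \eqref{G2}.} On the torus, integration by parts gives $(\cC(y),\A y)\geq\int|y|^{r-1}|\nabla y|^2\d\xi$. Also $|(\cB(y),\A y)|\leq\int|y||\A y||\nabla y|\d\xi$. By \eqref{pointwise},
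$$(\G(y),\A y)\geq\eps\mu\|\A y\|^2+\eps\beta\int_{\T^d}|y|^{r-1}|\nabla y|^2\d\xi-C\|\nabla y\|^2.$$
It remains to add \eqref{energy}.

\smallskip\noindent
\emph{Proof of \eqref{G3}.} Since $|y|^2\leq1+|y|^{r-1}$, we have $\|\cB(y)\|^2\leq\cD(y)$. The embedding $\mathrm{H}^1\hookrightarrow\mathrm{L}^6$, applied to $|y|^{(r+1)/2}$, gives $\|y\|_{\L^{3(r+1)}}^{r+1}\leq C\cD(y)$. Therefore $\|\cC(y)\|\leq\|y\|_{\L^{2r}}^r\leq C\cD(y)^{r/(r+1)}$. The linear terms are bounded by $C\cD(y)^{1/2}$.

\smallskip\noindent
\emph{Proof of \eqref{G4}.} For $d\leq3$, we have $\H^{7/4}\hookrightarrow\L^\infty\cap\mathbb{W}^{1,3}$ and $\V\hookrightarrow\L^6$. The claim follows from
\begin{align*}
\|\cB(y)-\cB(x)\|&\leq\|y\|_{\L^\infty}\|\nabla z\|+\|z\|_{\L^6}\|\nabla x\|_{\L^3},\\
\|\cC(y)-\cC(x)\|&\leq r\big(\|x\|_{\L^\infty}+\|y\|_{\L^\infty}\big)^{r-1}\|z\|.\qedhere
\end{align*}
\end{proof}

\end{document}
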